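\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\scal}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the sharp rate of the circumcentered--reflection method:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Given subspaces $U,V\subseteq\RR^n$, the circumcentered--reflection
method (CRM) approaches $U\cap V$ by moving from a point to the
circumcenter of the triangle it forms with two successive reflections.
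\citet{BC2026} proved that the sharp contraction factor of CRM on $V$ is
$\rho_V=(\sin^2\theta_p-\sin^2\theta_F)/(\sin^2\theta_p+\sin^2\theta_F)$,
where $\theta_F$ and $\theta_p$ are the smallest and largest positive
principal angles. That proof computes the circumcenter and applies
Kantorovich's inequality to the resulting error. We prove the full
theorem without either step. The circumcenter is the point of a median
line closest to the solution, so any one point of that line bounds its
error. A single choice gives the rate, and a right angle at the same
point gives sharpness.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The problem and the earlier rates}

Let $U$ and $V$ be subspaces of $\RR^n$ with $V\not\subset U$. The best
approximation problem asks for $\bar x\coloneqq P_{U\cap V}(x)$ when
only the orthogonal projections $P_U,P_V$, and hence the reflections
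$R_U=2P_U-\Id$ and $R_V=2P_V-\Id$, are available. Alternating
projections iterate $T\coloneqq P_VP_U$. The circumcentered--reflection
method (CRM) of \citet{BBS2018} iterates the map $C_T$ that sends $x$ to
the point of
\[
   W_x\coloneqq\aff\{x,\,R_Ux,\,R_VR_Ux\}
\]
equidistant from the three vertices $x$, $R_Ux$, $R_VR_Ux$.

The rates are expressed through principal angles. Put $p\coloneqq\dim V$
and $s\coloneqq\dim(U\cap V)$. Write the singular values of
$P_U|_V\colon V\to\RR^n$ as $\cos\theta_1\ge\dots\ge\cos\theta_p$, with
$\theta_j\in[0,\pi/2]$. Let $f_1,\dots,f_p$ be any corresponding
orthonormal basis of right singular vectors, called a principal-angle
frame of $V$. The first positive angle is the Friedrichs angle
$\theta_F\coloneqq\theta_{s+1}$. Set
\[
   c_F\coloneqq\cos\theta_F,\qquad
   a\coloneqq\sin^2\theta_F,\qquad
   b\coloneqq\sin^2\theta_p,\qquad
   \rho_V\coloneqq\frac{b-a}{b+a}.
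\]
Alternating projections have rate $c_F^2$ \citep{KW1988}. For CRM
started in $U+V$, \citet{BBS2018} obtained the bound $c_F$.

\subsection{Main result: from a median to the sharp rate}

The purpose of this note is a short proof of the following theorem.

\begin{theorem}[{\citealp[Theorem~1.1]{BC2026}}]\label{thm:main}
With the notation above, the following hold.
\begin{enumerate}
\item[\rm(i)] Each $v\in V$ satisfies
\begin{equation}\label{eq:rate}
   \norm{C_T(v)-\bar v}\le\rho_V\norm{v-\bar v}.
\end{equation}
\item[\rm(ii)] The two sides of \eqref{eq:rate} are equal whenever
$v\in U\cap V+\RR\,(\sin\theta_p\,f_{s+1}+\sin\theta_F\,f_p)$.
\item[\rm(iii)] Let $x_0\in\RR^n$, $v_0\coloneqq P_Vx_0$ and
$v_{k+1}\coloneqq C_T(v_k)$. Then $v_k\to\bar x_0$, and for all $k\ge0$,
\[
   v_k\in V,\qquad P_{U\cap V}(v_k)=\bar x_0,\qquad
   \norm{v_k-\bar x_0}\le\rho_V^{\,k}\norm{v_0-\bar x_0}.
\]
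\item[\rm(iv)] One has $\rho_V\le c_F^2$, and $\rho_V<c_F^2$ if
$\theta_F<\pi/2$.
\end{enumerate}
\end{theorem}

The proof has two steps. For $v\in V$ the CRM triangle is symmetric
about $V$, so $P_V$ folds its plane onto the median line through $v$.
Folding cannot increase the distance to $\bar v$. Hence $C_T(v)$, the
point of the plane closest to $\bar v$, is also the closest point of
that line. We then compare $C_T(v)$ with one point of the line,
\[
   q=v+\frac{2}{a+b}\,(Tv-v).
\]
The error of $q$ can be read off coordinate by coordinate, which gives
(i). On the set in (ii) this error is perpendicular to the line, so $q$
is the circumcenter itself.

\subsection{Relation to prior work}

\citet{BC2026} constructs two orthogonal vectors spanning the directions
of $W_v$ and projects onto them to get a formula for $C_T(v)$. The
relative error is then expressed by a quotient of quadratic forms, which
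Kantorovich's inequality bounds. Table~\ref{tab:compare} shows what
replaces each stage. That paper also points out a second route to
\eqref{eq:rate}: use the formula to identify $C_T$ with the linesearch
map $B_T$ of \citet{BBNPW2016}, and quote the rate of $B_T$. This route
still needs the formula, and it does not give~(ii).

\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\toprule
Task & \citet{BC2026} & This note\\
\midrule
Locate $C_T(v)$ & side vectors and step formula (3.1, 3.2) & one midpoint identity\\
Bound the error & moment quotient, Kantorovich (3.6, 3.7) & $|a+b-2\lambda|\le b-a$ on $[a,b]$\\
Attain the bound & Kantorovich extremizer (3.6, 3.7) & one vanishing inner product\\
\bottomrule
\end{tabular}
\caption{The two proofs. Numbers refer to statements in \citet{BC2026}.}
\label{tab:compare}
\end{table}

The ingredients we use are known. The closest-point property of $C_T$
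(Lemma~\ref{lem:closest}) is due to \citet[Lemma~2.3]{BBS2018}, who use
it to compare $C_T(x)$ with the Douglas--Rachford point.
\citet{BOW2020} extend the comparison to other affine combinations of
isometries. The median appears in the proofs of Lemma~2 and Theorem~2 of
\citet{BBS2021}, where it is shown to contain both $C_T(v)$ and $Tv$.
The statement of our Lemma~\ref{lem:median} is Corollary~3.4 of
\citet{BC2026}, deduced there from the step formula. That paper also
records, after proving the rate, that $C_T(v)=q$ on the extremal ray.

The step $2/(a+b)$ and the constant $\rho_V$ come from the analysis of
relaxed projections in \citet{BBNPW2016}; see \citet{BDHP2003} for
earlier rates for linesearch acceleration. Bounding an exact linesearch
by the best constant step is a textbook argument for steepest descent
and minimal residual iterations \citep[Chapter~2]{Greenbaum1997}. The
zigzag of steepest descent in the plane of two extreme eigenvectors is
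also classical \citep{Akaike1959}. Our contribution is the direct proof
of Lemma~\ref{lem:median} and the observation that one comparison point
then yields the whole theorem, sharpness included. No result cited above
is assumed in the proofs.

\subsection{Organization}

Section~\ref{sec:prelim} unpacks the definitions of the circumcenter and
the frame, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. As
a complement, Section~\ref{sec:equality} reads off all cases of equality
from that proof. Section~\ref{sec:conclusion} contains two remarks.

\section{Preliminaries}\label{sec:prelim}

\begin{lemma}[Closest-point property]\label{lem:closest}
For each $x\in\RR^n$, the point $C_T(x)$ is well defined, and it is the
point of $W_x$ closest to $\bar x$.
\end{lemma}

\begin{proof}
The reflections are isometries fixing $\bar x$, so $\bar x$ is
equidistant from the three vertices. By Pythagoras, so is its projection
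onto $W_x$. Two equidistant points differ by a vector orthogonal to the
sides of the triangle, so $W_x$ contains no other.
\end{proof}

Degenerate triangles are included, and the lemma shows that our $C_T$
agrees with that of \citet[Definition~2.2]{BC2026}.

Let $M\coloneqq(\Id-T)|_V$ and $\lambda_j\coloneqq\sin^2\theta_j$. Since
$(P_U|_V)^*(P_U|_V)=T|_V$, the definition of singular vectors says that
$Tf_j=\cos^2\theta_j\,f_j$. Also $\ker M=U\cap V$, because $T$ fixes
$U\cap V$ pointwise and $\scal{v}{Mv}=\norm{v-P_Uv}^2$ for $v\in V$.
Thus
\begin{equation}\label{eq:frame}
   Mf_j=\lambda_jf_j,\qquad
   U\cap V=\Span\{f_1,\dots,f_s\},\qquad
   0<a=\lambda_{s+1}\le\dots\le\lambda_p=b\le1.
\end{equation}

\section{From the median to the sharp rate}\label{sec:proof}

\subsection{The circumcenter on $V$ is the best point of a median}

\begin{lemma}[The median line]\label{lem:median}
For $v\in V$, the point of $L_v\coloneqq v+\RR\,Mv$ closest to $\bar v$
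is $C_T(v)$.
\end{lemma}

\begin{proof}
The vertices $R_Uv$ and $R_VR_Uv$ are mirror images in $V$, so $P_V$
sends both to their midpoint
\[
   m=P_VR_Uv=2Tv-v=v-2Mv.
\]
It also fixes $v$. Hence $P_V(W_v)=\aff\{v,m\}=L_v\subseteq W_v$. Let
$c$ be the point of $L_v$ closest to $\bar v$. Since $\bar v\in V$,
every $x\in W_v$ satisfies
\[
   \norm{x-\bar v}\ge\norm{P_Vx-\bar v}\ge\norm{c-\bar v}.
\]
So $c=C_T(v)$ by Lemma~\ref{lem:closest}.
\end{proof}

The argument also covers $Mv=0$, when $L_v$ is a single point.

\subsection{The sharp rate via one comparison point}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Write $v=\bar v+\sum_{j>s}\xi_jf_j$ and take
$q\coloneqq v-\frac{2}{a+b}Mv\in L_v$. By \eqref{eq:frame},
\begin{equation}\label{eq:q}
   q-\bar v=\sum_{j>s}\frac{a+b-2\lambda_j}{a+b}\,\xi_jf_j.
\end{equation}
The fraction decreases from $\rho_V$ at $\lambda_j=a$ to $-\rho_V$ at
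$\lambda_j=b$. Together with Lemma~\ref{lem:median}, this gives
\begin{equation}\label{eq:chain}
   \norm{C_T(v)-\bar v}\le\norm{q-\bar v}\le\rho_V\norm{v-\bar v}.
\end{equation}

(ii) If $a=b$, all three terms of \eqref{eq:chain} vanish. Otherwise
$f_{s+1}\perp f_p$. A point of the given set has
$v-\bar v=t(\sqrt b\,f_{s+1}+\sqrt a\,f_p)$ for some $t\in\RR$, so
\[
   q-\bar v=\rho_V\,t\,(\sqrt b\,f_{s+1}-\sqrt a\,f_p),\qquad
   Mv=t\,(a\sqrt b\,f_{s+1}+b\sqrt a\,f_p).
\]
These two vectors have inner product $\rho_Vt^2(ab-ab)=0$. Hence $q$ is
the point of $L_v$ closest to $\bar v$, that is, $q=C_T(v)$. The first
formula then gives $\norm{C_T(v)-\bar v}=\rho_V\norm{v-\bar v}$.

(iii) For $v\in V$, Lemma~\ref{lem:median} puts $C_T(v)-v$ in
$\RR\,Mv\subseteq\Span\{f_{s+1},\dots,f_p\}$. A step therefore stays in
$V$ and leaves the projection onto $U\cap V$ unchanged. This projection
is $\bar x_0$ at the start, because $x_0-v_0\perp V$. Now iterate (i)
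and note that $0\le\rho_V<1$.

(iv) Since $a+b\le2$, we have $\rho_V=1-\frac{2a}{a+b}\le1-a=c_F^2$. If
$\theta_F<\pi/2$, then $a+b<2$, and the inequality is strict because
$a>0$.
\end{proof}

\section{The cases of equality and their orbits}\label{sec:equality}

The same proof identifies every extremal point. The first assertion
below is Corollary~3.8 of \citet{BC2026}, obtained there from the
equality case of Kantorovich's inequality. The second extends the orbit
computed there for an example in $\RR^4$.

\begin{corollary}[Extremal points]\label{cor:equality}
Let $a<b$ and $v\in V$. Equality holds in \eqref{eq:rate} if and only if
\begin{equation}\label{eq:extremal}
   v-\bar v=w_a+w_b\quad\text{with}\quad
   Mw_a=aw_a,\quad Mw_b=bw_b,\quad a\norm{w_a}^2=b\norm{w_b}^2.
\end{equation}
In that case $C_T^k(v)=\bar v+\rho_V^{\,k}\bigl(w_a+(-1)^kw_b\bigr)$ for
all $k\ge0$, so equality holds at every step.
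\end{corollary}

\begin{proof}
By \eqref{eq:q}, the second inequality in \eqref{eq:chain} is an
equality exactly when $\xi_j=0$ for all $j$ with $a<\lambda_j<b$. This
means that $v-\bar v=w_a+w_b$ with $Mw_a=aw_a$ and $Mw_b=bw_b$, and then
$q-\bar v=\rho_V(w_a-w_b)$. The first inequality is an equality exactly
when $q=C_T(v)$. By Lemma~\ref{lem:median} this means that
\[
   0=\scal{q-\bar v}{Mv}=\rho_V\bigl(a\norm{w_a}^2-b\norm{w_b}^2\bigr).
\]
As $\rho_V>0$, the equivalence follows. The new error
$\rho_Vw_a-\rho_Vw_b$ again has the form \eqref{eq:extremal}, and
induction gives the orbit.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The step length of CRM plays no part in the proof, but it is easily
recovered. If $Mv\ne0$, Lemma~\ref{lem:median} gives $C_T(v)=v-\mu Mv$
with
\[
   \mu=\frac{\scal{v-\bar v}{Mv}}{\norm{Mv}^2}
      =\frac{\norm{v-P_Uv}^2}{\norm{v-Tv}^2},
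\]
which is the formula of \citet[Theorem~3.2]{BC2026}.

Neither lemma uses finite dimension. For closed subspaces
$V\not\subset U$ of a real Hilbert space, let $a$ and $b$ be the minimum
and maximum of the spectrum of $M$ on $V\cap(U\cap V)^\perp$. The
self-adjoint operator $\Id-\frac{2}{a+b}M$ has norm $(b-a)/(b+a)$ on
that subspace, so \eqref{eq:chain} holds unchanged.

\begin{thebibliography}{9}

\bibitem[Akaike(1959)]{Akaike1959}
H.~Akaike.
On a successive transformation of probability distribution and its
application to the analysis of the optimum gradient method.
\emph{Ann. Inst. Statist. Math.} 11:1--16, 1959.

\bibitem[Bauschke et~al.(2003)]{BDHP2003}
H.~H. Bauschke, F.~Deutsch, H.~Hundal, and S.-H. Park.
Accelerating the convergence of the method of alternating projections.
\emph{Trans. Amer. Math. Soc.} 355:3433--3461, 2003.

\bibitem[Bauschke et~al.(2016)]{BBNPW2016}
H.~H. Bauschke, J.~Y. Bello-Cruz, T.~T.~A. Nghia, H.~M. Phan, and X.~Wang.
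Optimal rates of linear convergence of relaxed alternating projections
and generalized Douglas--Rachford methods for two subspaces.
\emph{Numer. Algorithms} 73:33--76, 2016.

\bibitem[Bauschke et~al.(2020)]{BOW2020}
H.~H. Bauschke, H.~Ouyang, and X.~Wang.
Circumcentered methods induced by isometries.
\emph{Vietnam J. Math.} 48:471--508, 2020. arXiv:1908.11576.

\bibitem[Behling et~al.(2018)]{BBS2018}
R.~Behling, J.~Y. Bello-Cruz, and L.-R. Santos.
Circumcentering the Douglas--Rachford method.
\emph{Numer. Algorithms} 78:759--776, 2018.
Numbering as in arXiv:1704.06737.

\bibitem[Behling et~al.(2021)]{BBS2021}
R.~Behling, Y.~Bello-Cruz, and L.-R. Santos.
On the circumcentered-reflection method for the convex feasibility problem.
\emph{Numer. Algorithms} 86:1475--1494, 2021.
Numbering as in arXiv:2001.01773.

\bibitem[Bello-Cruz(2026)]{BC2026}
Y.~Bello-Cruz.
On the sharp linear convergence rate of the circumcentered--reflection
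method on subspaces. arXiv:2606.07888, 2026.

\bibitem[Greenbaum(1997)]{Greenbaum1997}
A.~Greenbaum.
\emph{Iterative Methods for Solving Linear Systems}.
SIAM, Philadelphia, 1997.

\bibitem[Kayalar and Weinert(1988)]{KW1988}
S.~Kayalar and H.~L. Weinert.
Error bounds for the method of alternating projections.
\emph{Math. Control Signals Systems} 1:43--59, 1988.

\end{thebibliography}

\end{document}
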